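# Anonymous Opinion Counts Reveal the Bots and the Network in Sparse Voter Models With Random Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model-based bot detection needs to know which account holds which opinion, and anonymous platforms withhold this information. We show that the total number of supporters of each issue, sampled intermittently, can suffice to recover the bots, their influence, and the whole weighted network, up to relabeling. We consider asynchronous voter dynamics on $n$ agents, with independent random rates of bounded density. The topology is unknown and has bounded degree. Each regular agent follows two others and starts and ends a path of logarithmic length, and each bot has a follower. If every agent is the sole initial supporter with inverse-polynomial probability, then polynomially many issues, each watched for time $O(\log n)$, permit reconstruction in polynomial time. If initial opinions are fair coins, $n^{O(\log n)}$ issues suffice. In that case we also exhibit networks that require $n^{\Omega(\log n/\log\log n)}$ issues when the horizon is polylogarithmic.

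**Index Terms**—Identification, network analysis and control, opinion dynamics, stubborn agents.

## I. INTRODUCTION

A moderator who wants to stop a campaign before it leaves a fringe social network must know how many automated accounts drive it and how much they matter. Fringe platforms offer little help: they publish no follower lists, and their usernames are disposable. Ravazzi, Malandrino and Dabbene [1] proposed to work from the average opinion instead. They model bots as stubborn agents and recover their influence by compressed sensing, without knowledge of the graph.

### A. What Anonymity Leaves to the Observer

The sensing matrix in [1] lists the initial opinion of every agent on every issue. To build it, one must recognize the same user across discussions, which is what anonymity prevents. A fully anonymous platform leaves only the *tally*, that is, the number of current supporters of a piece of content.

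We ask what can be learned from the tally alone. Its mean carries little structural information: for i.i.d. initial opinions, the mean is constant in time on every network. We show that its fluctuations can determine the entire network.

### B. Literature Review and Main Contribution

The methods in [1]–[3] use opinions attributed to individuals, as does the sharp analysis of network recovery from voter dynamics in [4]. Observations at one distinguished vertex are studied in [5].

For population counts, the known results are weaker or negative. Epidemic counts have been used to infer the class of a network [6] and the infection times of hubs [7]. Reconstruction from deterministic epidemic trajectories can be ill-conditioned [8]. Lalovic and Kiss [9] recently found non-isomorphic graphs whose susceptible–infected count processes, with equal rates, have the same law. We know of no earlier polynomial guarantee for recovering a network from a single population count.

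We prove three results for asynchronous voter dynamics, under the sparsity, path and random-rate conditions of Assumptions 1 and 2.

1. If every agent is the sole initial supporter with inverse-polynomial probability, the tally yields the weighted network and its bots with polynomially many issues and operations (Theorem 1).
2. Under the fair-coin initial opinions of [1], $n^{O(\log n)}$ issues suffice (Theorem 2).
3. Under fair coins and polylogarithmic horizons, this exponent is optimal in the worst case up to a factor $\log\log n$ (Theorem 3).

The tally is an aggregated Markov process [10] with $2^n$ hidden states. Our algorithm applies the simultaneous diagonalization of [11], [12] to the states with one supporter. Isolated customers play a related role in queueing tomography [13].

The main difficulty is to prove that the matrices involved are well conditioned. For hidden Markov models with many states, such bounds are given in [14], for well-conditioned transitions with few short cycles, and in [15], for polynomially large alphabets. From [14] we borrow the observation that hidden paths which never meet carry different random labels. We add polynomial filters whose zeros prevent paths from meeting. The lower bound adapts the moment-matching covers of [16].

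## II. MODELING OPINION FORMATION IN ANONYMOUS NETWORKS

### A. Opinion Dynamics on a Single Issue

The network is a directed graph without self-loops on $\mathcal V=\mathcal R\cup\mathcal S$, with $|\mathcal V|=n$. An edge $(v,w)$ means that $v$ follows $w$. The set $\mathcal R$ contains the regular agents, and $\mathcal S$ contains the bots, who follow nobody. Adjacency and distance ignore edge directions.

Each edge carries an independent Poisson clock of rate $q_{vw}$. When it rings, $v$ copies the binary opinion of $w$. We set $q_{vw}=0$ for non-edges. The set of supporters at time $t$ is $A(t)$, and the tally is $N(t)=|A(t)|$.

This is the voter model with stubborn agents [17]. It is the continuous-time counterpart of the heterogeneous-activity model in [1, Remark 1], with latent and expressed opinions equal.

Fix constants $\Delta,\alpha,\kappa,\sigma>0$ and let $L=\lceil\alpha\log n\rceil$. A *chain* is a sequence $v_1,\dots,v_L$ of distinct regular agents, each following the previous one.

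**Assumption 1 (Network Topology):**

(a) Every agent is adjacent to at most $\Delta$ others.

(b) Every regular agent follows at least two regular agents, and every bot has a follower.

(c) Every regular agent is the first element of some chain and the last element of some chain.

**Assumption 2 (Random Rates):** The rates on the edges are independent, lie in $[\kappa,1]$, and have densities bounded by $\sigma$. They are drawn once and shared by all issues.

Assumption 2 is that of smoothed analysis [18]. It covers arbitrary rates in a compact subinterval of $(\kappa,1)$, perturbed by independent uniform noise of any fixed small width.

### B. Assessing the Impact of Bots

Suppose that every regular agent has a directed path to a bot. Let $h_s(v)$ be the probability that the walk with rates $q$, started at $v$, is absorbed at the bot $s$. The influence centrality of [1] is
$$\gamma_s=\frac1n\sum_{v}h_s(v).$$

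**Definition 1 (Reconstruction):** An *$\varepsilon$-reconstruction* is a weighted directed graph that, after some relabeling, has exactly the true edges and the true bots, and has rates satisfying $|\hat q_{vw}-q_{vw}|\le\varepsilon$.

**Proposition 1:** For $\varepsilon\in(0,1)$, a $\kappa\varepsilon/(8n)$-reconstruction determines the number of bots exactly, and every $\gamma_s$ within a factor $1\pm\varepsilon$.

All proofs are in the Appendix.

## III. BOT DETECTION AND NETWORK RECONSTRUCTION

### A. Sampling the Tally

**Assumption 3 (Intermittent Anonymous Sampling):** There are $m$ independent issues with a common law of $A(0)$. For each issue we see $N(0)$, together with the pairs $(t_i,N(t_i))$ at the points $t_i\le T$ of an independent Poisson process of constant rate $\rho>0$.

The observer knows $n$ and the constants. Throughout, $n$ is large. The letter $C$ denotes constants that may change from line to line. They depend only on $\Delta,\alpha,\kappa,\sigma,\rho$ and on the exponent $\beta$ of Theorem 1.

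### B. Word Moments

Write the generator as $\mathcal L=U+D-\Lambda$, where
$$U(A,A\cup\{v\})=\sum_{w\in A}q_{vw}\quad(v\notin A),\qquad D(A,A\setminus\{v\})=\sum_{w\notin A}q_{vw}\quad(v\in A).$$
The matrix $\Lambda$ is diagonal. Its entry $\lambda(A)\le2\Delta|A|$ is the total rate of the edges between $A$ and its complement. We put $\lambda_v=\lambda(\{v\})$.

A *word* is a product of the letters $U,D,\Lambda$. Read from left to right, these change the *level* $|A|$ by $+1,-1,0$, respectively. Let the row vector $\mu_j$ be the initial law restricted to level $j$, without normalization, and let $\mu=\mu_1$.

**Proposition 2 (Estimation of Word Moments):** Let $W$ be a word of length $\ell$ that, started at level $j$, stays at levels at most $J$, where $J\ge1$. Let $\eta\le1/2$ and $T\ge\ell/(192\Delta J)$. One issue yields a statistic $Y$ with
$$|\mathbb EY-\mu_jW\mathbf 1|\le\eta .$$
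Both $|Y|$ and the cost of computing it are at most $((2J)^\ell/\eta)^C$.

### C. The Reconstruction Algorithm

Call a word *admissible* if, started at level 1, it stays in $\{0,1,2,3\}$. Call it a *loop* if it stays in $\{1,2,3\}$ and ends at level 1. For loops $P$ and admissible words $W$ of length at most $\ell=\lceil C\log n\rceil$, define
$$F(u,P)=(\mu P)(\{u\}),\qquad B(u,W)=(W\mathbf 1)(\{u\}).$$
The matrices with entries $H(P,W)=\mu PW\mathbf 1$ and $H'(P,W)=\mu P\Lambda W\mathbf 1$ can be estimated by Proposition 2. They satisfy
$$H=F^\top B,\qquad H'=F^\top\operatorname{diag}(\lambda_u)B. \tag{1}$$
The numbers $\lambda_u$ will serve as names for the agents.

**Algorithm 1: Reconstruction From Tallies**

1. Estimate $H$ and $H'$. Factor (1) as in Lemma 5, obtaining $\lambda_u$ and the row $B(u,\cdot)$ for each agent $u$.
2. Declare $u$ a bot if $B(u,D)<\kappa$.
3. For each $u$, factor the pair of matrices
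$$\big[B(u,U\Lambda^iW)\big]_{i,W},\qquad \big[B(u,U\Lambda^{i+1}W)\big]_{i,W},$$
where $0\le i<\Delta$ and $W\in\{I,\Lambda,\dots,\Lambda^{\Delta-1},D,D\Lambda,D\Lambda^2\}$. For each follower $v$ of $u$, this gives $q_{vu}$, $\lambda(\{u,v\})$ and $d_i=(D\Lambda^i\mathbf 1)(\{u,v\})$ for $i=0,1,2$.
4. Compute
$$\lambda_v=\begin{cases}\lambda(\{u,v\})-\lambda_u+2q_{vu},&u\in\mathcal S,\\[1mm] \dfrac{d_2-\lambda_ud_1}{d_1-\lambda_ud_0},&u\in\mathcal R.\end{cases}\tag{2}$$
Identify $v$ with the agent whose name from Step 1 is closest to this value.

## IV. THEORETICAL ANALYSIS OF PERFORMANCE

**Theorem 1:** Let Assumptions 1–3 hold, and suppose that $\mathbb P(A(0)=\{u\})\ge n^{-\beta}$ for every agent $u$, where $\beta$ is a known constant. With probability at least $1-1/n$ over the rates, the following holds for every $\varepsilon\in(0,1)$. If
$$m\ge(n/\varepsilon)^C,\qquad T\ge C\log n,$$
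then Algorithm 1 returns an $\varepsilon$-reconstruction with probability at least $1-1/n$. Its running time is polynomial in $n/\varepsilon$.

Under fair coins, issues with one initial supporter are exponentially rare. Their word moments can nevertheless be extrapolated from tallies near $n/2$.

**Theorem 2:** Let Assumptions 1–3 hold, and let the initial opinions be independent fair coins. The conclusion of Theorem 1 holds, for a variant of Algorithm 1, when
$$m\ge(n^{\log n}/\varepsilon)^C,\qquad T\ge1.$$
The running time is polynomial in $n^{\log n}/\varepsilon$.

For the converse, let $\mathcal G_b$ consist of $b^4$ disjoint components. Each has a ring of $b$ regular agents who follow both of their ring neighbors. It also has two bots, both followed by one ring agent $v^*$. Thus $n=(b+2)b^4$. Draw the rates independently and uniformly from $[1/2,1]$. For large $b$, Assumptions 1 and 2 hold with $\Delta=4$, $\alpha=1$, $\kappa=1/2$ and $\sigma=2$.

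**Theorem 3:** There is a constant $c>0$ with the following property. Consider $\mathcal G_b$ under Assumption 3, with fair-coin initial opinions, and suppose that
$$\log n\le T\le n^c,\qquad m\le n^{c\log n/\log T}.$$
Then every estimator, even one that knows $\mathcal G_b$, returns a $1/10$-reconstruction with probability $o(1)$ as $b\to\infty$. The probability is over the rates and the data.

Hence, for this class of networks, fair coins and $\log n\le T\le(\log n)^{O(1)}$, the worst-case number of issues needed for accuracy $1/10$ is $\exp((\log n)^{2+o(1)})$.

## V. ASSESSMENT OF THE GUARANTEES

*Topologies.* Assumption 1(c) follows from (a) and (b) whenever the regular agents form a strongly connected subgraph. Indeed, $|\mathcal R|\ge n/(\Delta+1)$, while at most $\Delta^{L-1}$ agents can be reached from a given one in fewer than $L-1$ steps, in either direction. So $\alpha=1/(2\log\Delta)$ works. Short cycles, bottlenecks and any number of bots are allowed. The horizon does not depend on how slowly opinions settle.

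*Initial opinions.* Theorem 1 applies when each item of content is launched by a uniformly random account. It also applies when each issue has a popularity $\vartheta$, uniform on $[0,1]$, and the initial opinions are i.i.d. Bernoulli$(\vartheta)$. In that case $\mathbb P(A(0)=\{u\})=1/(n(n+1))$. On $\mathcal G_b$, this change of initial law turns a superpolynomial problem into a polynomial one.

*Incomplete counts.* Theorem 1 survives if each sample detects each supporter independently with a known fixed probability $\pi>1/2$. The statistics of Proposition 2 then involve the tally only through indicators $\mathbf 1\{N=j\}$ with $j\le3$. For a detected count $N'$, replace each indicator by
$$\binom{N'}{j}\pi^{-j}(1-1/\pi)^{N'-j}.$$
This quantity is bounded. It is also conditionally unbiased, as one sees by comparing coefficients in $\mathbb E(z/\pi+1-1/\pi)^{N'}=z^N$.

## VI. CONCLUSION

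In the voter networks of Assumptions 1 and 2, anonymity conceals the agents' names but not the network. The tally determines where the bots are and how much influence each has. The cost is polynomial when lone initial supporters are not too rare, and quasi-polynomial under fair coins.

The exponents in our bounds are large, and we make no claim of practical efficiency. The proofs do not cover unbounded degrees, equal rates, or the synchronous model of [1] with distinct latent opinions.

## APPENDIX

### A. Proof of Proposition 1

Consider the spanning forests in which each regular agent selects one account that it follows, and every path ends at a bot. Give each forest the product of its rates as weight. By the forest formula [19, Ch. 6, Lemma 3.3], $h_s(v)$ is the fraction of the total weight carried by forests in which the path from $v$ ends at $s$.

Each forest has at most $n$ edges, and each rate is known within a factor $e^{\pm\varepsilon/(4n)}$. Hence $h_s(v)$ and $\gamma_s$ are known within a factor $e^{\pm\varepsilon/2}$. ∎

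### B. Proof of Proposition 2

Let $j_1,\dots,j_\ell$ be the successive levels of $W$, and let $E_i$ be the projection on level $i$. Given the first $\ell$ sampling gaps $\tau=(\tau_1,\dots,\tau_\ell)$, the probability of seeing the tallies $j,j_1,\dots,j_\ell$ is
$$\Phi(\tau)=\mu_je^{\tau_1\mathcal L}E_{j_1}\cdots e^{\tau_\ell\mathcal L}E_{j_\ell}\mathbf 1=\sum_{r\in\mathbb N^\ell}f_r\tau^r .$$
The coefficient $f_{(1,\dots,1)}$ equals $\pm\mu_jW\mathbf 1$, with one minus sign for each letter $\Lambda$.

A row of $\mathcal L$ at level $i$ has absolute sum at most $4\Delta i$. For $i\le J$, it follows that
$$\|E_i\mathcal L^k\|_\infty\le(4\Delta)^kJ(J+1)\cdots(J+k-1)\le k!\,(4\Delta J)^k .$$
Thus $|f_r|\le(4\Delta J)^{|r|}$. Put $h=1/(192\Delta J)$. For $s\in[0,1]^\ell$, the terms of $\Phi(hs)$ of total degree above $d$ have absolute sum at most
$$\sum_{|r|>d}48^{-|r|}\le2^\ell24^{-d}.$$

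Let $p_k$ be the Legendre polynomials on $[0,1]$. They satisfy $|p_k|\le1$, $\int p_k^2=1/(2k+1)$ and $|p_k'(0)|=k(k+1)$. Define
$$K(s)=\sum_{r_i\ge1,\ |r|\le d}\ \prod_{i=1}^\ell(2r_i+1)\,p'_{r_i}(0)\,p_{r_i}(s_i).$$
By orthogonality, $\int Kf=\partial_1\cdots\partial_\ell f(0)$ for every polynomial $f$ of total degree at most $d$. The sum has at most $2^d$ terms, and $(2k+1)k(k+1)\le6^k$. Hence $|K|\le12^d$.

If $\tau\in[0,h]^\ell$ and the observed tallies are $j,j_1,\dots,j_\ell$, set
$$Y=\pm h^{-2\ell}K(\tau/h)\prod_i\rho^{-1}e^{\rho\tau_i},$$
with the sign above. Otherwise set $Y=0$. Then $\mathbb EY=\pm h^{-\ell}\int K(s)\Phi(hs)\,ds$, so the bias is at most $(2/h)^\ell2^{-d}$. Taking $d=\lceil\log_2((2/h)^\ell/\eta)\rceil$ gives all the claims. ∎

### C. Proof of Theorem 1

#### 1) Separation of the random rates

**Lemma 1:** Let $f_1,\dots,f_K$ be linear forms, each involving at most $4\Delta$ rates. Suppose that each form has a designated rate, its *pivot*, with coefficient $\pm1$. Suppose also that no rate is the pivot of more than $\Delta^2$ forms. Then, with $\theta=1/(16\Delta^3+2)$,
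$$\mathbb E\prod_i|f_i|^{-\theta}\le(1+4\sigma)^K .$$

*Proof:* Draw an arrow from $i$ to $i'\ne i$ if $f_i$ involves the pivot of $f_{i'}$. Out-degrees are at most $4\Delta^3$. Every subgraph therefore has a vertex of degree at most $8\Delta^3$, and the graph can be properly colored with $\chi=8\Delta^3+1$ colors.

Fix a color class and condition on all rates other than its pivots. The forms in the class become independent, with densities at most $\sigma$. Each therefore satisfies $\mathbb E|f_i|^{-1/2}\le1+4\sigma$. Hölder's inequality over the $\chi$ classes finishes the proof. ∎

An *anchor* is either a bot or the symbol $0$. For an anchor $a$, put $\lambda_v^a=\lambda_v-2q_{va}$, where $q_{v0}=0$. Then $|\lambda_v^a|\le2\Delta$. For a bot $a$ and a regular agent $v$,
$$\lambda(\{a,v\})=\lambda_a+\lambda_v^a. \tag{3}$$

Given a chain $v_1,\dots,v_L$, let $\mathcal N_j$ be the set of agents at distance 1 or 2 from $v_j$, so that $|\mathcal N_j|\le\Delta^2$. Let $\mathcal S^*$ be the set of bots in $\bigcup_j\mathcal N_j$.

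A *rival* of the chain consists of an anchor $a'$ and agents $v'_1,\dots,v'_L$ with $v_j'\ne v_j$ for all $j$. Each $v'_{j+1}$ must be equal to $v'_j$, adjacent to $v'_j$, or adjacent to $a'$.

**Lemma 2:** There is a constant $\delta\in(0,1)$ such that the following hold with probability at least $1-1/n$.

(i) The numbers $\lambda_u$ are pairwise $n^{-C}$-separated. For each $u$, so are the numbers $\lambda(\{u,v\})$, as $v$ ranges over the followers of $u$.

(ii) For every chain and every anchor $a$,
$$\prod_j\prod_{w\in\mathcal N_j}|\lambda^a_{v_j}-\lambda_w|\ge n^{-C}.$$
If $a$ is a bot, then also $\prod_{s\in\mathcal S^*\setminus\{a\}}|\lambda_a-\lambda_s|\ge n^{-C}$.

(iii) For every chain, anchor $a$ and rival, $|\lambda^a_{v_j}-\lambda^{a'}_{v'_j}|\ge\delta$ for at least $L/2$ indices $j$.

*Proof:* We first find pivots.

- Let $v$ be regular and $v'\ne v$. By Assumption 1(b), $v$ follows a regular agent $w\ne v'$. The rate $q_{vw}$ is a pivot for $\lambda_v^a-\lambda_{v'}^{a'}$.
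- For distinct bots $a,s$, any edge into $s$ gives a pivot for $\lambda_a-\lambda_s$.
- For distinct followers $v,v'$ of $u$, the rate $q_{vu}$ has coefficient $-1$ in $\lambda(\{u,v\})-\lambda(\{u,v'\})$.

Each form in (i) thus has density at most $\sigma$, and a union bound gives (i).

The agents of a chain are distinct, so Lemma 1 applies to each product in (ii). Each product has at most $\Delta^2L$ factors, and there are at most $n\Delta^L$ chains. Markov's inequality and a union bound give (ii).

For (iii), there are at most $n^C$ choices of a chain, an anchor, a rival and a set of at least $L/2$ indices. This $C$ does not depend on $\delta$. For small $\delta$, Lemma 1 shows that the corresponding forms all have modulus below $\delta$ with probability at most
$$\big((1+4\sigma)\delta^\theta\big)^{L/2}.$$
Since $L\ge\alpha\log n$, a sufficiently small constant $\delta$ suffices. ∎

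From now on, we fix rates satisfying Lemma 2.

#### 2) Isolating one agent

We identify a loop with its $n\times n$ restriction to singletons. Bots never change opinion, so this matrix is block diagonal with respect to $\mathcal R\cup\mathcal S$, and its bot block is diagonal.

**Lemma 3:** Let $\eta\in(0,1)$. The following matrices $Z$ exist as linear combinations of loops of length at most $C\log(n/\eta)$, with absolute coefficient sum at most $(n/\eta)^C$.

(a) For each chain, a matrix $Z$ with $\sum_{u,v}|(Z-e_{v_1}e_{v_L}^\top)_{uv}|\le\eta$.

(b) For each bot $s$, a matrix $Z$ with $Z_{ss}=1$ and $\sum_{s'\in\mathcal S\setminus\{s\}}|Z_{s's'}|\le\eta$.

*Proof:* Given a chain and an anchor $a$, put $\varphi(y)=1-(y/4\Delta)^2$. For an integer $M\ge1$, define
$$g_j(y)=\varphi(y-\lambda^a_{v_j})^M\prod_{w\in\mathcal N_j}\left(\frac{y-\lambda_w}{\lambda^a_{v_j}-\lambda_w}\right)^2 .$$
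These polynomials are nonnegative on $[-2\Delta,2\Delta]$. They satisfy $g_j(\lambda^a_{v_j})=1$, and $g_j(\lambda_w)=0$ for $w\in\mathcal N_j$. By Lemma 2(ii) and (iii), every rival satisfies
$$\prod_jg_j(\lambda^{a'}_{v'_j})\le n^C\varphi(\delta)^{ML/2}, \tag{4}$$
where $C$ does not depend on $M$.

*(a)* Take $a=0$ and
$$Z=g_1(\Lambda)\,UD\,g_2(\Lambda)\cdots UD\,g_L(\Lambda).$$
Its entries are sums over sequences $v'_1,\dots,v'_L$ in which each agent equals or follows the previous one. Each sequence contributes $\prod_jg_j(\lambda_{v'_j})$ times a nonnegative weight. The weights total at most $n(6\Delta)^{2L}\le n^C$.

The chain itself has weight at least $\kappa^{2L}$. Indeed, $v_{j+1}$ can adopt the opinion of $v_j$, and $v_j$ can then abandon it, because it follows someone other than $v_{j+1}$.

Suppose that a sequence agrees with the chain at some index and disagrees at another. Then there are consecutive indices $i,j$, in either order, with $v'_i=v_i$ and $v'_j\ne v_j$. This forces $v_j'\in\mathcal N_j$, so the sequence contributes zero.

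Every remaining sequence is a rival and obeys (4). Divide $Z$ by the weight of the chain. The total error is then at most $n^C\varphi(\delta)^{ML/2}$.

*(b)* Take $a=s$ and a chain whose first agent follows $s$. Consider the polynomial
$$\prod_{s'\in\mathcal S^*\setminus\{s\}}\left(\frac{x-\lambda_{s'}}{\lambda_s-\lambda_{s'}}\right)^2\ \prod_{j=1}^Lg_j(y_j-x).$$
Form $Z$ by replacing each monomial $x^iy_1^{i_1}\cdots y_L^{i_L}$ with the loop
$$\Lambda^i\,U\,\Lambda^{i_1}\,UD\,\Lambda^{i_2}\cdots UD\,\Lambda^{i_L}D .$$
For a bot $s'$, the entry $Z_{s's'}$ is a sum over trajectories
$$\{s'\},\ \{s',v'_1\},\ \dots,\ \{s',v'_L\},\ \{s'\}.$$
Here $v_1'$ follows $s'$, and $v'_{j+1}$ equals $v'_j$, follows $v'_j$, or follows $s'$. The weights are nonnegative and total at most $n^C$. By (3), the polynomial is evaluated at $x=\lambda_{s'}$ and $y_j-x=\lambda^{s'}_{v'_j}$, so all terms are nonnegative.

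For $s'=s$, the chain contributes at least $\kappa^{2L}$, because each $v_j$ follows two regular agents. For $s'\in\mathcal S^*\setminus\{s\}$, the first factor of the polynomial vanishes.

Now let $s'\notin\mathcal S^*$, and suppose that $j$ is the first index with $v'_j=v_j$. Since $v_j$ does not follow $s'$, we have $j>1$, and $v'_{j-1}$ is equal or adjacent to $v_j$. Hence $v'_{j-1}\in\mathcal N_{j-1}$. Moreover, $v'_{j-1}$ does not follow $s'$, since $s'$ is at distance more than 2 from $v_j$. Thus $\lambda^{s'}_{v'_{j-1}}=\lambda_{v'_{j-1}}$, and $g_{j-1}$ vanishes there.

So only rivals contribute to $Z_{s's'}$. They obey (4), and the first factor is at most $n^C$ by Lemma 2(ii). After dividing by $Z_{ss}$, the total error is again at most $n^C\varphi(\delta)^{ML/2}$.

In both cases, we can choose $M$ with $ML\le C\log(n/\eta)$ so that the error is at most $\eta$. The loops have length $O(ML)$, and the coefficient sum is at most $n^CC^{ML}$. ∎

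**Lemma 4:** For $\ell=\lceil C\log n\rceil$, both $F$ and $B$ have rank $n$ and smallest singular value at least $n^{-C}$.

*Proof:* Let $p=n^{-\beta}$. Apply Lemma 3(b) with accuracy $\eta_1=p/(4n)$, and Lemma 3(a) with an accuracy $\eta_2$ to be chosen. For each agent $u$, define a vector $y_u$ as follows.

- For $B$, let $y_u=Z\mathbf 1$. If $u$ is regular, use a chain starting at $u$.
- For $F$, let $y_u=(\mu Z)^\top/\mu(\{v_1\})$ if $u$ is regular, using a chain ending at $u$. Let $y_u=(\mu Z)^\top/\mu(\{u\})$ if $u$ is a bot.

In either case, $y_u$ is a combination of columns of the matrix in question. For regular $u$, we have $\|y_u-e_u\|_\infty\le\eta_2/p$. For a bot $u$, the entries of $y_u-e_u$ are at most $\eta_1/p$ on $\mathcal S$. On $\mathcal R$ they are at most some $\Gamma=n^C$ that does not depend on $\eta_2$.

For $x\in\mathbb R^n$, put $\xi=\max_u|x^\top y_u|$. Then
$$\|x_{\mathcal R}\|_1\le n\xi+\frac{n\eta_2}{p}\|x\|_1,\qquad \|x_{\mathcal S}\|_1\le n\xi+\frac14\|x\|_1+n\Gamma\|x_{\mathcal R}\|_1 .$$
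Choosing $\eta_2=p/(4n(1+n\Gamma))$ gives $\|x\|_1\le n^C\xi$. All the combinations have coefficient sum at most $n^C$ and use words of length $O(\log n)$. Hence $\|x\|_1\le n^C\|x^\top B\|_\infty$, and likewise for $F$. ∎

#### 3) Stable factorization

The next lemma is standard [11], [12]. We include a proof in the form needed here.

**Lemma 5:** Let $H=F^\top B$ and $H'=F^\top\operatorname{diag}(\lambda_1,\dots,\lambda_r)B$, where $F$ and $B$ have $r$ rows and a known column of $B$ equals $\mathbf 1$. Let $\Gamma\ge2$ bound the dimensions and norms of the three factors. Suppose that $\sigma_r(F),\sigma_r(B)\ge1/\Gamma$, and that $0,\lambda_1,\dots,\lambda_r$ are $1/\Gamma$-separated.

From entrywise $\eta$-approximations of $H$ and $H'$, with $\eta\le\Gamma^{-C}$, one can find $r$ in polynomial time. One can also find the $\lambda_i$ and the rows of $F$ and $B$, up to a common permutation, with error $\Gamma^C\eta$.

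*Proof:* Since $\sigma_r(H)\ge\Gamma^{-2}$, thresholding the singular values gives $r$ and a rank-$r$ approximation of $H$. Matrices of equal rank satisfy
$$\|X_1^+-X_2^+\|\le2\|X_1^+\|\,\|X_2^+\|\,\|X_1-X_2\|$$
by [20]. We therefore obtain, within $\Gamma^C\eta$, the matrix
$$X=H'H^+=\sum_i\lambda_i\Pi_i,\qquad\Pi_i=F^\top e_ie_i^\top(F^\top)^+ .$$
The $\Pi_i$ are its spectral projectors, and they have norm at most $\Gamma^2$.

Outside the open discs of radius $1/(3\Gamma)$ about $0,\lambda_1,\dots,\lambda_r$, the resolvent of $X$ has norm at most $\Gamma^C$. By the resolvent identity and Cauchy's formula, the perturbed matrix has one simple eigenvalue in the disc about each $\lambda_i$. Its other eigenvalues lie in the disc about 0. The eigenvalues $\lambda_i$ and their projectors move by at most $\Gamma^C\eta$.

Finally, $\Pi_iH$ is the outer product of row $i$ of $F$ with row $i$ of $B$. Its known column is row $i$ of $F$, which has norm at least $1/\Gamma$. Dividing by it gives row $i$ of $B$. ∎

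#### 4) Completion of the proof

There are at most $n^C$ admissible words of length at most $2\ell+1$. By Proposition 2 with $J=3$ and Hoeffding's inequality, $(n/\eta)^C$ issues estimate all entries of $H$ and $H'$ within $\eta$, with probability at least $1-1/n$.

*Step 1.* Lemma 5 applies to (1), by Lemmas 2(i) and 4 and because $\lambda_u\ge\kappa$. The empty word supplies the column $\mathbf 1$. The resulting error is $n^C\eta$.

*Step 2.* The entry $B(u,D)=\sum_wq_{uw}$ is zero for bots and at least $2\kappa$ for regular agents.

*Step 3.* We have
$$B(u,U\Lambda^iW)=\sum_{v\text{ follows }u}q_{vu}\,\lambda(\{u,v\})^i\,(W\mathbf 1)(\{u,v\}).$$
This is another factorization of the type in Lemma 5, now indexed by the at most $\Delta$ followers of $u$. The first factor is a Vandermonde matrix with rows scaled by $q_{vu}\ge\kappa$. The second contains a Vandermonde matrix. Their nodes $\lambda(\{u,v\})\ge\kappa$ are $n^{-C}$-separated. By Lagrange interpolation, both smallest singular values are at least $n^{-C}$. So Step 3 also has error $n^C\eta$.

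*Step 4.* For a bot $u$, formula (2) is (3). For a regular agent $u$, we have $d_i=x\lambda_u^i+y\lambda_v^i$, where $x$ and $y$ are the rates at which $v$ and $u$, respectively, leave $\{u,v\}$. Hence
$$d_1-\lambda_ud_0=y(\lambda_v-\lambda_u),\qquad d_2-\lambda_ud_1=\lambda_v\,y(\lambda_v-\lambda_u),$$
which proves (2). Since $y\ge\kappa$, the denominator has modulus at least $n^{-C}$.

Take $\eta=\varepsilon n^{-C}$. By Lemma 2(i), every follower is then matched correctly, and every rate is recovered within $\varepsilon$. ∎

### D. Proof of Theorem 2

Regard a function of $A$ as a multilinear polynomial in $z=\mathbf 1_A$. Then
$$Uf=\sum_{v,w}q_{vw}(1-z_v)z_w\,f|_{z_v=1},\qquad Df=\sum_{v,w}q_{vw}z_v(1-z_w)\,f|_{z_v=0}, \tag{5}$$
and $\Lambda$ is multiplication by a quadratic polynomial. So $W\mathbf 1$ has degree at most $2\ell'$ whenever $W$ has length at most $\ell'=2\ell+1$.

The average of a monomial of degree $k$ over level $j$ is $\binom jk/\binom nk$. The average of $W\mathbf 1$ over level $j$ is therefore a polynomial $M_W(j)$ of degree at most $2\ell'$. Under fair coins,
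$$M_W(j)=\frac{\mu_jW\mathbf 1}{\mathbb P(N(0)=j)} .$$

Consider the $2\ell'+1$ levels centered at $\lfloor n/2\rfloor$. Each has known probability, at least $n^{-\ell'-2}$. Lagrange interpolation expresses $M_W(1)$ through the values at these levels, with coefficients of modulus at most $n^{2\ell'}$.

Proposition 2 with $J=n$ and Hoeffding's inequality now estimate $M_W(1)$ within $\eta$, for all the required words, from $(n^{\log n}/\eta)^C$ issues. The horizon needed is less than 1. The numbers $M_W(1)$ are the word moments of the uniform law on singletons, so the proof of Theorem 1 applies with $\beta=1$. ∎

### E. Proof of Theorem 3

We show that the law of the data is almost determined by a short summary of the rates. Let
$$r=\lfloor c_1\log n/\log T\rfloor,\qquad c=c_1/100 .$$
Then $50\le r\le T$ and $\log b\le T$. Since $b\ge n^{1/6}$, we can choose the constant $c_1$ so small that $T^{Cr}\le\sqrt b$ for each constant $C$ below. Norms of measures are total variation norms.

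#### 1) A summary of one component

Associate with a component a set of signed *points*. There is a positive point at time 0 for each initial supporter, and a point of the appropriate sign for each change of opinion in $(0,T]$. Let $\nu_a$ be the expected counting measure of its $a$-element subsets, recorded by their times and signs.

Consider subsets with $a_0$ initial points and $h$ later points of prescribed signs, where $a_0+h\le r$. In terms of the successive time gaps $u_1,\dots,u_h$, their density is
$$\psi(u)=\mathbb E\left[\binom{N(0)}{a_0}\big(e^{u_1\mathcal L}W_1\cdots e^{u_h\mathcal L}W_h\mathbf 1\big)(A(0))\right],\qquad W_i\in\{U,D\}.$$
Here all objects refer to the single component.

Measure a multilinear polynomial by the absolute sum of its coefficients. By (5), $U$ and $D$ raise the degree by at most 2 and the norm by a factor at most $Cb$. The generator
$$\mathcal Lf=\sum_{v,w} q_{vw}\,(f|_{z_v=z_w}-f)$$
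does not raise the degree, and it has norm at most $16r$ on polynomials of degree at most $2r$. Hence the coefficient of $u^k$ in $\psi$ has modulus at most
$$(Cb)^r\prod_i\frac{(16r)^{k_i}}{k_i!}\le e^{CT^2}.$$
On the set $\sum u_i\le T$, the terms of total degree above $T^3$ contribute at most
$$(Cb)^r\sum_{k>T^3}\frac{(16rT)^k}{k!}\le e^{CT^2-T^3}.$$

Over all choices of $a_0$, $h$ and the signs, at most $T^{Cr}$ coefficients remain. Round them to multiples of $e^{-T^4}$. This partitions the possible rates of a component into at most $e^{\sqrt b}$ cells. Two rate vectors in the same cell satisfy
$$\sum_{a\le r}\|\nu_a-\nu_a'\|\le e^{-T^3/2}\le b^{-r}. \tag{6}$$

#### 2) Smoothing by the other components

Except with probability $e^{-T^3}$, an issue has $d\le T^3$ sampling times. Fix these times. The data are equivalent to the vector in $\mathbb Z^{d+1}$ formed by $N(0)$ and the increments over the $d$ sampling gaps. This vector is a sum of independent contributions from the components.

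Let $\tau_j$ be the length of gap $j$, and put $\tau_0=1$. Let $e_0,\dots,e_d$ be the unit vectors. Regard all time after the last sample as gap $d+1$, with $e_{d+1}=0$.

Let $P$ be the law of the contribution of any $g$ components, with any rates in $[1/2,1]$. We claim that
$$\|P*(\delta_{\pm e_j}-\delta_0)\|\le\frac{T^C}{\sqrt{g\min(\tau_j,1)}},\qquad 0\le j\le d. \tag{7}$$
The argument uses an embedded sum of Bernoulli variables, as in the Mineka coupling [21].

Take an interval $I$ in gap $j$ and a later interval $I'$ in gap $j'$, whose convex hull has length at most 2. Call a component *active* if its two bots disagree and, within this hull, the edges incident to $v^*$ ring exactly twice: once in $I$ and once in $I'$, both times on an edge to a bot. Components are active independently, each with probability at least $|I||I'|/C$.

Condition on everything except which bot is copied during $I$ in each active component. These choices are independent, with probabilities in $[1/3,2/3]$. Each affects only the opinion of $v^*$ between the two rings. With $K$ active components, the contribution is therefore a fixed vector plus $e_j-e_{j'}$ times a sum of $K$ independent Bernoulli variables.

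Such a sum is unimodal, with largest atom at most $C/\sqrt{K+1}$. Shifting it by one thus changes its law by at most $C/\sqrt{K+1}$. Averaging over $K$ gives
$$\|P*(\delta_{e_j}-\delta_{e_{j'}})\|\le\frac{C}{\sqrt{g|I||I'|}} .$$
For $j=0$ and $I'\subset[0,1]$, the same bound holds with $|I|$ replaced by 1. In that case the initial opinion of $v^*$ takes the place of the first ring.

To prove (7), start from an interval of length $\min(\tau_j,1)$ in gap $j$, or from time 0 if $j=0$. Each subsequent unit interval contains a subinterval of length at least $1/(d+1)$ within a single gap. After at most $T+2$ such steps we reach gap $d+1$. The triangle inequality gives (7).

#### 3) Changing one component within its cell

For a point $i$ in gap $j$, put $x_i=\delta_{\pm e_j}-\delta_0$, according to its sign. Initial points have $j=0$. The law of the component's contribution is the expected convolution product $\mathbb E\prod_i(\delta_0+x_i)$. Expand it using
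$$\prod_i(\delta_0+x_i)=\sum_{|I|\le r}\prod_{i\in I}x_i+\sum_{i_1<\dots<i_{r+1}}x_{i_1}\cdots x_{i_{r+1}}\prod_{i>i_{r+1}}(\delta_0+x_i).$$

The expectation of the first sum is a linear function of $\nu_0,\dots,\nu_r$, of norm at most $2^r$. By (6), it changes by at most $(2/b)^r$ when the rates change within their cell.

For the second sum, choose $r+1$ disjoint groups of $\lfloor(b^4-1)/(r+1)\rfloor$ other components. Convolve one group with each of $x_{i_1},\dots,x_{i_{r+1}}$. By (7), a point in gap $j\le d$ then contributes a factor at most
$$\omega_j=\frac{T^C}{b^2\sqrt{\min(\tau_j,1)}} .$$
Points in gap $d+1$ contribute zero, and the final product is a point mass.

The points form a subset of $b+2$ points at time 0 together with a Poisson process of rate at most $2b+2$. After convolution with the other components, the expected norm of the second sum is therefore at most
$$\Big((b+2)\omega_0+(2b+2)\sum_{j=1}^d\tau_j\omega_j\Big)^{r+1}\le(T^C/b)^{r+1}\le b^{-r/2}.$$
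So changing one component within its cell changes the conditional law of an issue by at most $3b^{-r/2}$.

#### 4) Counting

Replace the rates of every component, one at a time, by a fixed representative of its cell. By the choice of $r$ and $c$, the joint law of the rates and the $m$ issues changes by at most
$$m\big(3b^{4-r/2}+2e^{-T^3}\big)=o(1).$$
After this replacement, the data depend on the rates only through a vector of cells, which takes at most $\exp(b^{9/2})$ values.

Any fixed output admits at most $(b^4)!\,4^{b^4}$ isomorphisms to $\mathcal G_b$. For each of them, all the rates lie within $1/10$ of the output with prior probability at most $(2/5)^{2b^5}$. Summing over the vectors of cells, the probability of success is at most
$$o(1)+\exp(b^{9/2})\,(b^4)!\,4^{b^4}\,(2/5)^{2b^5}=o(1).\qquad∎$$
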